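# The Exact Value of Side Information in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far side information can reduce the high-confidence regret of a stochastic bandit. Each play returns a reward together with arbitrary auxiliary data, and the joint laws may belong to any weakly compact class. We show that the optimal growth rate of the exponential moment of the regret *equals* a single-round quantity, a decision-estimation coefficient built from the reversed Kullback–Leibler divergence. Earlier general theories give upper and lower bounds that differ by at least constant factors. We also give a necessary and sufficient condition for a convex, instance-dependent profile of regret tail exponents to be attainable. The upper bounds come from a deterministic algorithm named RTL. Its finite-time analysis gives closed forms with exact constants. Control variates reduce each reward variance by exactly the factor $1-\rho^2$ for general bounded distributions. In the normal case, not knowing the mean of a control variate shared by the arms costs at most the explained variance of one arm.

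## 1 Introduction

In the stochastic Multi-Armed Bandits (MAB) problem, a learner repeatedly plays one of $K$ arms and tries to lose little against the best arm. A play often reveals more than the reward. A server reports the size of a job along with its delay, and a radio measures the channel along with its throughput.

Verma and Hanawal (2021) used such observations as Control Variates (CVs), that is, as variables with known means. For jointly normal data, their regret bound replaces the reward variance $\sigma^2$ by $(1-\rho^2)\sigma^2$, where $\rho$ is the correlation with the CVs. They gave no lower bound, and they left open the analysis of general distributions and of CVs whose means are not exactly known. Behind these problems lies one question: exactly how much is a given kind of side information worth?

For the expected regret on a fixed instance, the answer in regular models is the program of Graves and Lai (1997). However, policies with logarithmic expected regret suffer linear regret with a probability that is only polynomially small (Fan and Glynn, 2021; Simchi-Levi et al., 2022). A learner who wants protection from such runs needs a guarantee on the regret $\mathfrak R_T$ of the form

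$$\mathfrak R_T\le a+\lambda^{-1}\log(1/\delta)\quad\text{with probability at least }1-\delta,\text{ for all }\delta\in(0,1).\tag{1}$$

We find the smallest possible $a$. For any compact class of instances $P$, with observation laws $P_i$ and gaps $\Delta_i(P)$, it is $(\Gamma(\lambda)/\lambda+o(1))T$, where

$$\Gamma(\lambda)=\sup_{\nu}\ \inf_{p}\ \sup_{P}\ \sum_{i=1}^K p_i\big[\lambda\Delta_i(P)-\mathrm{KL}(\nu_i\|P_i)\big].$$

Here $\nu$ describes how the data look, $p$ is an allocation of plays, and $P$ is the true instance. In this formula the learner sees $\nu$ before choosing $p$. A real learner does not, and its data may change appearance at any time. We prove that this costs nothing to first order. Our contributions are the following.

- In Section 4, we introduce the Regret-Tilted Likelihood (RTL) algorithm. For normal side information, we obtain the exact constant in closed form. This covers CVs with known and unknown means, and linear bandits.
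- In Section 5.1, we prove the formula above for every compact class. No densities, covering numbers or independence between the arms' parameters are assumed.
- In Section 5.2, we characterize the attainable convex profiles of regret tail exponents.
- In Section 5.3, we give finite-time bounds. They show that $1-\rho^2$ is the exact gain from CVs for bounded distributions, with all variances and correlations unknown.

### 1.1 Related Work

**Incorporating side information:** Later work on CVs treats parameterized bandits (Verma et al., 2023), surrogate rewards (Ji et al., 2025) and CVs that are only sometimes available (Verma et al., 2026). For general observation structures, exact constants are known for the logarithmic expected regret (Lai and Robbins, 1985; Graves and Lai, 1997; Dong and Ma, 2022; Wagenmaker and Foster, 2023).

**Regret tails:** Audibert et al. (2009), Fan and Glynn (2021), and Panda and Agrawal (2026) study the polynomial tails of UCB-type policies. Gerchinovitz and Lattimore (2016) and Simchi-Levi et al. (2022, 2023) determine the order of the trade-off between expected regret and tail decay in standard bandit models. We determine the trade-off between $a$ and $\lambda$ in (1) with its constant, for general models.

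**General complexity measures:** The quantity $\Gamma(\lambda)/\lambda$ is a version of the decision-estimation coefficient of Foster et al. (2021). Its Bayesian form is related to the information ratio (Russo and Van Roy, 2016; Lattimore and György, 2021; Foster et al., 2022). The known upper and lower bounds in this theory are separated by constant or logarithmic factors and by an estimation term (Foster et al., 2023; Chen et al., 2024). Those bounds also apply to the expected regret, for which we make no sharp claim. To our knowledge, no such coefficient has been shown to equal a minimax value. For fixed-budget identification, Komiyama et al. (2022) have a similar single-round bound, but the rate they attain is a limit of multi-stage games.

**Techniques:** The potential behind RTL is Gallager's (1965) function from channel coding, tilted by the regret. Its limit involves the *umlaut information* of Girardi et al. (2025). Biasing a likelihood by rewards goes back to Kumar and Becker (1982); see also Zhang (2022). The role of convexity in Theorem 3 parallels Blackwell's (1956) approachability theorem.

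## 2 Control Variates as Side Information

Let a reward $X$ have variance $\sigma^2$, and let $W\in\mathbb R^q$ have mean $\omega$. For every $\beta$, the variable $X-\beta^\top(W-\omega)$ has the same mean as $X$. Its smallest variance is the *residual variance* $s^2=(1-\rho^2)\sigma^2$, where $\rho$ is the multiple correlation coefficient (Nelson, 1990). For the minimizing $\beta$, this variable is uncorrelated with $W$.

We do not require the learner to use this estimator. Instead, we treat knowledge of $\omega$ as a constraint on the joint law of $(X,W)$. An interval for $\omega$, a known marginal law of $W$, or a marginal law shared by all arms is another such constraint.

## 3 Problem Setting

There are $K\ge2$ arms. An instance $P$ consists of laws $P_1,\dots,P_K$ on a Polish space $\mathcal Y$ and mean rewards $\mu_1,\dots,\mu_K$. Its gaps are $\Delta_i=\max_j\mu_j-\mu_i$. The learner knows a class $\mathcal P$ that contains $P$.

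> **MAB with side information.** In round $t$:
> 1. The **learner** picks an arm $I_t$ using past observations and, possibly, private randomness.
> 2. The **environment** reveals a fresh sample $Y_t\sim P_{I_t}$, for example a reward and its CVs.
> 3. The **regret** increases by $\Delta_{I_t}$.

The regret $\mathfrak R_T=\sum_{t\le T}\Delta_{I_t}$ is a random variable. For $\lambda>0$, define

$$\Lambda_T(\lambda)=\inf_{\text{policy}}\ \sup_{P\in\mathcal P}\ \log\mathbb E_P\,e^{\lambda\mathfrak R_T}.$$

Let $a_T(\lambda)$ be the infimum of the numbers $a\ge0$ for which some policy satisfies (1) on all of $\mathcal P$. Integrating (1) gives the first inequality below, and Markov's inequality gives the second:

$$\Lambda_T((1-\varepsilon)\lambda)-\log(1/\varepsilon)\ \le\ \lambda\,a_T(\lambda)\ \le\ \Lambda_T(\lambda),\qquad 0<\varepsilon<1.\tag{2}$$

To allow instance-dependent guarantees, call a pair $h=(P,g)$ with $g\in\mathbb R^K$ a *target*. Let $H$ be a nonempty set of targets on which $g$ is bounded. For arbitrary laws $\nu=(\nu_1,\dots,\nu_K)$ on $\mathcal Y$, let $H(\nu)$ contain the targets with $\mathrm{KL}(\nu_i\|P_i)<\infty$ for all $i$. With $p$ ranging over probability vectors and $\sup\emptyset=-\infty$, set

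$$\Lambda_T(H)=\inf_{\text{policy}}\sup_{(P,g)\in H}\log\mathbb E_P\exp\sum_{t\le T}g_{I_t},\qquad 
\Gamma(H)=\sup_\nu\inf_p\sup_{(P,g)\in H(\nu)}\sum_ip_i\big[g_i-\mathrm{KL}(\nu_i\|P_i)\big].$$

For Borel priors $Q$ on $H$, set

$$U_i(Q)=\inf_{\nu_i}\mathbb E_Q\,\mathrm{KL}(\nu_i\|P_i),\qquad \Gamma^{\rm B}(H)=\sup_Q\min_i\big[\mathbb E_Qg_i-U_i(Q)\big].$$

Thus $U_i$ is the mutual information with the arguments of KL reversed. When $H=\{(P,\lambda\Delta(P)):P\in\mathcal P\}$, we write $\Gamma(\lambda)$ and $\Gamma^{\rm B}(\lambda)$.

**Lemma 1.** *For every $T\ge1$, $\ \Gamma^{\rm B}(H)\le\Gamma(H)\le\Lambda_T(H)/T$.*

All proofs are in the appendix.

## 4 Arms with Normally Distributed Rewards and Side Information

We begin with a model that has a closed-form answer. The unknown parameter is $\theta\in\mathbb R^n$ with $\|\theta\|\le r\le1$. Arm $i$ has mean reward $b_i^\top\theta$ and returns $Y\sim\mathcal N(A_i\theta,I_m)$, where $b_i$ and $A_i$ are known. Any known nonsingular covariance can be reduced to $I_m$ by whitening.

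Write $J_i=A_i^\top A_i$, $J(p)=\sum_ip_iJ_i$ and $\bar b_p=\sum_ip_ib_i$. For a possibly singular $J$, let $\|u\|^2_{J^{-1}}=\sup_x(2u^\top x-x^\top Jx)$. With $w$ and $p$ ranging over probability vectors, define

$$\mathcal V=\sup_w\ \inf_{p:\ \bar b_p=\bar b_w}\ \sum_{j:\,w_j>0}w_j\,\|b_j-\bar b_w\|^2_{J(p)^{-1}}.\tag{3}$$

### 4.1 Algorithm: RTL

The algorithm applies whenever the laws $P_i$ have positive densities $f_i$ with respect to a common measure $dy$.

> **RTL (Regret-Tilted Likelihood)**
>
> **Input:** a prior $\pi$ on targets and $\eta\in(0,1]$. Set $Q_1=\pi$. For $t=1,2,\dots$:
> 1. Play the first arm $I_t$ that minimizes
> $$F_i(Q_t)=\log\int\Big(\mathbb E_{Q_t}\big[(e^{g_i}f_i(y))^\eta\big]\Big)^{1/\eta}dy.$$
> 2. Observe $Y_t$ and set $Q_{t+1}(dh)\propto\big(e^{g_{I_t}}f_{I_t}(Y_t)\big)^\eta\,Q_t(dh)$.

An instance gains weight when it explains the data, and also when the learner has played badly for it.

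RTL is deterministic, so a sequence $y_1,\dots,y_T$ determines the arms played. For such a sequence, put

$$Z_h=\prod_{t\le T}e^{g_{I_t}}f_{I_t}(y_t),\qquad \Phi=\big(\mathbb E_\pi Z_h^\eta\big)^{1/\eta}.$$

Let $F^*=\sup_{Q\ll\pi}\min_iF_i(Q)$.

**Lemma 2.** *If a target $h=(P,g)$ satisfies $Z_h\le e^c\Phi$ for all sequences, then RTL has*

$$\log\mathbb E_P\exp\sum_{t\le T}g_{I_t}\le TF^*+c.$$

*In particular, suppose $\pi$ is uniform on $N$ targets, and one of them approximates $g_i+\log f_i(y)$ within $\alpha$ for all $i,y$. Then one may take $c=\alpha T+\eta^{-1}\log N$.*

The next lemma shows that, for small $\eta$, the score $F_i$ is close to the expression in the lower bound.

**Lemma 3.** *Suppose $|g_i|\le B$, and one of the following holds:*

*(a) $|\log f_i-\log f_i'|\le B$ for any two targets;*

*(b) every $P_i$ is $\mathcal N(u,I_m)$ with $\|u\|\le B$.*

*Then there is $C_0\ge1$, depending only on $B$ (and on $m$ in case (b)), such that for all $Q$, $i$ and $\eta\in(0,1]$,*

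$$F_i(Q)\le\mathbb E_Qg_i-U_i(Q)+C_0\eta\big(\mathbb E_Qg_i^2+U_i(Q)\big).$$

We often take $g_i=\lambda\Delta_i-\psi(P)$ with $\lambda\Delta_i,\psi\in[0,1]$, so that $g_i^2\le\lambda\Delta_i+\psi$. For $\varepsilon\in(0,1]$ and $\eta=\varepsilon/(3C_0)$, Lemma 3 then gives

$$F_i(Q)\le(1-\varepsilon/3)\Big(\mathbb E_Q\big[(1+\varepsilon)\lambda\Delta_i-\psi\big]-U_i(Q)\Big).\tag{4}$$

### 4.2 Analysis of RTL

**Theorem 1.** *Let $0<\mathcal V<\infty$. There are a constant $C$ and a function $\zeta$ with $\zeta(u)\to0$ as $u\to\infty$, both depending only on $(A_i,b_i)_{i\le K}$, such that for all $T\ge1$, $\lambda\le1/C$ and $\varepsilon\in(0,1]$,*

$$\big(\mathcal V-\zeta(r/\lambda)\big)\frac{\lambda^2T}2\ \le\ \Lambda_T(\lambda)\ \le\ (1+\varepsilon)^2\,\mathcal V\,\frac{\lambda^2T}2+\frac C\varepsilon\log\big(2+r\sqrt T\big).$$

*RTL attains the upper bound.*

By (2), $a_T(\lambda)\sim\lambda T\mathcal V/2$ whenever $\lambda=o(r)$ and $\log(2+r\sqrt T)=o(\lambda^2T)$. Side information therefore acts only through $\mathcal V$.

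**Corollary 1.** *Let the reward and CVs of each arm be jointly normal with known nonsingular covariance. Let $\sigma_i^2$, $s_i^2=(1-\rho_i^2)\sigma_i^2$ and $\beta_i$ be the reward variance, residual variance and optimal coefficient of arm $i$.*

*(a) If the CV means are known, then $\mathcal V=\sum_is_i^2-\min_is_i^2$.*

*(b) If each arm has its own unknown CV mean, then $\mathcal V=\sum_i\sigma_i^2-\min_i\sigma_i^2$.*

*(c) If the CVs of all arms have one law $\mathcal N(\omega,\Sigma)$ with $\omega$ unknown, then, with $\bar\beta_w=\sum_iw_i\beta_i$,*

$$\mathcal V=\max_w\sum_i\Big[(1-w_i)s_i^2+w_i(\beta_i-\bar\beta_w)^\top\Sigma(\beta_i-\bar\beta_w)\Big].$$

**Remark 1.** In case (b), the CVs give no gain. In case (c), $\mathcal V$ exceeds its value in (a) by at most $\max_i\rho_i^2\sigma_i^2$, however many arms there are. The excess is zero if the $\beta_i$ coincide.

For linear bandits, RTL is optimal even among policies designed for a single confidence level.

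**Corollary 2.** *Let $\varphi_1,\dots,\varphi_K$ have affine hull $\mathbb R^d$, $d\ge1$. Let $b_i=(1,\varphi_i)$, and let arm $i$ return $\mathcal N(b_i^\top\theta,s^2)$, for example a reward adjusted by its CVs. Suppose $r$ and $L=\log(1/\delta)$ vary with $T$ so that $\log(2+r\sqrt T)=o(L)$ and $L=o(r^2T)$. Then the smallest regret that can be guaranteed with probability $1-\delta$ for all $\|\theta\|\le r$ is*

$$(1+o(1))\,s\sqrt{2dT\log(1/\delta)}.$$

## 5 General Distribution

Call a set of instances or targets *compact* if it is compact for weak convergence of the laws together with convergence of the vectors $\mu$ and $g$.

For example, fix $\alpha,B>0$ and take all laws with $\mathbb E\|(X,W)\|^{1+\alpha}\le B$ whose CV means lie in given closed sets. This class is tight and closed, and means are continuous on it by uniform integrability. It is therefore compact, and it allows both heavy tails and approximately known CV means. Further closed constraints, within or across arms, preserve compactness.

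### 5.1 The Exact Rate

The following is our main result.

**Theorem 2.** *For every compact set $H$ of targets,*

$$\lim_{T\to\infty}\frac{\Lambda_T(H)}T=\inf_{T\ge1}\frac{\Lambda_T(H)}T=\Gamma(H)=\Gamma^{\rm B}(H).$$

*The limit is attained by running RTL on quantized observations. In particular, for every compact class $\mathcal P$ and every $\lambda>0$,*

$$\frac{\Lambda_T(\lambda)}T\to\Gamma(\lambda)\qquad\text{and}\qquad\frac{a_T(\lambda)}T\to\frac{\Gamma(\lambda)}{\lambda}.$$

### 5.2 Attainable Regret Tails

A learner may want different guarantees on different instances and at different regret levels. The next theorem says which demands can be met together.

**Theorem 3.** *Let $\mathcal P$ be compact. Let $E:\mathcal P\times[0,\infty)\to[0,\infty)$ be continuous, and convex and nondecreasing in its second argument. The following are equivalent.*

*(i) Some policy satisfies, for all $P\in\mathcal P$ and $x\ge0$,*

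$$\limsup_{T\to\infty}\frac1T\log\mathbb P_P\{\mathfrak R_T\ge xT\}\le-E(P,x).$$

*(ii) For every $\nu$ there is an allocation $p$ such that*

$$E\Big(P,\sum_ip_i\Delta_i(P)\Big)\le\sum_ip_i\,\mathrm{KL}(\nu_i\|P_i)$$

*for every $P\in\mathcal P$ whose $K$ divergences $\mathrm{KL}(\nu_i\|P_i)$ are finite.*

*Condition (ii) is necessary even for randomized policies that know $T$. When it holds, a deterministic policy that does not know $T$ achieves (i).*

### 5.3 Finite-Time Bounds and Bounded Control Variates

Theorem 2 keeps $\lambda$ fixed. The next two results also apply when $\lambda\to0$ with $T$, so that the guarantee (1) is sublinear.

**Theorem 4.** *Suppose $\mathcal P$ has gaps at most $1$ and satisfies condition (a) of Lemma 3. Let $N_T$ be the size of a subset of $\mathcal P$ that approximates the gaps and log-densities of every instance uniformly within $1/T$. Then, for $\lambda,\varepsilon\in(0,1]$ and a constant $C$ depending only on $B$,*

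$$T\,\Gamma(\lambda)\ \le\ \Lambda_T(\lambda)\ \le\ T\,\Gamma\big((1+\varepsilon)\lambda\big)+\frac C\varepsilon\log N_T+2.$$

Now let $\mathcal P$ contain all instances with $(X,W)\in[0,1]^{1+q}$ and known CV means $\omega_i$. Fix $\beta_{\max}<\infty$ and define

$$s_i^2(P)=\min_{\|\beta\|_1\le\beta_{\max}}\mathrm{Var}_{P_i}(X-\beta^\top W),\qquad \mathcal V(P)=\sum_is_i^2(P)-\min_is_i^2(P).$$

Then $s_i^2(P)=(1-\rho_i^2)\sigma_i^2$ whenever an optimal coefficient has norm at most $\beta_{\max}$.

**Theorem 5.** *(a) For each $\varepsilon>0$ there is $C=C(K,q,\beta_{\max},\varepsilon)$ such that, for all $\lambda\le1/C$ and $T\ge2$, one policy satisfies*

$$\log\mathbb E_P\,e^{\lambda\mathfrak R_T}\le\frac{\lambda^2T}2\Big(\mathcal V(P)+\varepsilon+C\sum_i\Delta_i\Big)+C\log T\qquad\text{for every }P\in\mathcal P.$$

*(b) Let $P^\circ\in\mathcal P$ have equal mean rewards, positive residual variances, and optimal coefficients of norm at most $\beta_{\max}$. Let $\mathcal P_0\subset\mathcal P$ be any total variation neighbourhood of $P^\circ$. As $\lambda\to0$, uniformly over horizons and policies,*

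$$\sup_{P\in\mathcal P_0}\log\mathbb E_P\,e^{\lambda\mathfrak R_T}\ge\frac{\lambda^2T}2\big(\mathcal V(P^\circ)-o(1)\big).$$

**Remark 2.** Near $P^\circ$ the gaps are small, so (a) and (b) match when $\lambda^2T\gg\log T$. The factor $1-\rho_i^2$ thus needs neither normality nor known covariances. If only the CV means are known, no nonlinear use of the CVs improves on it.

## 6 Conclusion

For exponential-moment guarantees on the regret, one single-round coefficient gives the exact value of side information. The same change-of-measure condition decides which convex tail profiles are attainable. For control variates, the coefficient yields the factor $1-\rho^2$ beyond the normal case, and in the normal case it gives the price of unknown CV means.

Three questions remain. A guarantee for a single $\delta$ corresponds to a non-convex profile, and we settle it only in Corollary 2. Our additive terms prevent sharp conclusions about the expected regret or a fixed $\delta$. Finally, RTL integrates over the model class, and we do not claim that it is computationally efficient.

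---

# Appendix

We use standard properties of KL on Polish spaces (Dupuis and Ellis, 1997). It is jointly convex and jointly weakly lower semicontinuous, and it obeys the chain rule and data processing. For bounded measurable $\phi$, it satisfies the Donsker–Varadhan inequality $\log\mathbb E_Pe^\phi\ge\mathbb E_\nu\phi-\mathrm{KL}(\nu\|P)$.

## A Lower Bound and Properties of RTL

**Proof of Lemma 1.** Take $Q$ with all $U_i(Q)$ finite, and choose $\nu_i$ with $\mathbb E_Q\mathrm{KL}(\nu_i\|P_i)\le U_i(Q)+\varepsilon$. Then $Q$ is concentrated on $H(\nu)$. For each $p$, the supremum over $H(\nu)$ is at least the $Q$-average, which is at least $\min_i[\mathbb E_Qg_i-U_i(Q)]-\varepsilon$. Hence $\Gamma^{\rm B}\le\Gamma$.

Now fix $\nu$ and a policy. Run the policy on observations drawn from $\nu$, and let $p_i$ be the expected fraction of plays of arm $i$. For $(P,g)\in H(\nu)$, the chain rule shows that the divergence between the two laws of the history is $T\sum_ip_i\mathrm{KL}(\nu_i\|P_i)$. By Donsker–Varadhan,

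$$\log\mathbb E_P\exp\sum_{t\le T}g_{I_t}\ \ge\ T\sum_ip_i\big[g_i-\mathrm{KL}(\nu_i\|P_i)\big].\tag{5}$$

The allocation $p$ does not depend on the target, so $\Lambda_T\ge T\Gamma$. ∎

**Proof of Lemma 2.** Let $\Phi_t$ be $\Phi$ computed from the first $t$ observations, with $\Phi_0=1$. The update rule gives

$$\Phi_t=\Phi_{t-1}\Big(\mathbb E_{Q_t}\big[(e^{g_{I_t}}f_{I_t}(y_t))^\eta\big]\Big)^{1/\eta}.$$

Therefore $\int\Phi_t\,dy_t=\Phi_{t-1}e^{F_{I_t}(Q_t)}\le\Phi_{t-1}e^{F^*}$. Integrating out $y_T,\dots,y_1$ in turn gives

$$\mathbb E_P\exp\sum_tg_{I_t}=\int Z_h\,dy_1\cdots dy_T\le e^c\int\Phi_T\,dy_1\cdots dy_T\le e^{c+TF^*}.$$

If $h'$ is the approximating target, then $Z_h\le e^{\alpha T}Z_{h'}\le e^{\alpha T}N^{1/\eta}\Phi$. ∎

**Proof of Lemma 3.** Drop the index $i$. Let $\nu^*$ have density proportional to $\exp(\mathbb E_Q\log f)$. For every $\nu$,

$$\mathbb E_Q\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu\|\nu^*)-\log\int\exp(\mathbb E_Q\log f)\,dy.$$

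Thus $\nu^*$ attains $U$, and $U=-\log\int\exp(\mathbb E_Q\log f)\,dy$.

Put $z=g+\log f(y)$ and $v(y)=\eta^{-1}\log\mathbb E_Qe^{\eta(z-\mathbb E_Qz)}$. Then

$$F(Q)=\mathbb E_Qg-U+\log\mathbb E_{\nu^*}e^{v}.$$

Suppose $|z-\mathbb E_Qz|\le M(y)$. Then $0\le v\le M$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $v\le\frac\eta2e^M\mathrm{Var}_Qz$. Since $e^v\le1+ve^M$,

$$\log\mathbb E_{\nu^*}e^v\le\eta\,\mathbb E_{\nu^*}\Big[e^{2M}\big(\mathbb E_Qg^2+\mathrm{Var}_Q\log f\big)\Big].\tag{6}$$

In case (a), take $M=3B$. We have $0\le U\le B$, so $x=\log(f/\nu^*)=\log f-\mathbb E_Q\log f-U$ is at least $-2B$. Hence

$$U=\mathbb E_Q\mathbb E_{\nu^*}(e^x-1-x)\ge\tfrac12e^{-2B}\,\mathbb E_{\nu^*}\mathbb E_Qx^2\ge\tfrac12e^{-2B}\,\mathbb E_{\nu^*}\mathrm{Var}_Q\log f.$$

Substituting in (6) proves the claim.

In case (b), let $\bar u=\mathbb E_Qu$. Then $\nu^*=\mathcal N(\bar u,I_m)$ and $U=\frac12\mathbb E_Q\|u-\bar u\|^2$. With $\xi=y-\bar u$, the function $\log f(y)$ equals $\xi^\top(u-\bar u)-\frac12\|u-\bar u\|^2$ plus a term free of $u$. So, for a constant $C$ depending on $B$, we may take $M=C(1+\|\xi\|)$, and $\mathrm{Var}_Q\log f\le C(1+\|\xi\|)^2U$. The resulting normal integral in (6) is finite. ∎

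## B Proofs for Normal Side Information

**Proof of Theorem 1.** *Bounding the coefficient.* Let $Q$ be any prior on $\theta$ with bounded support and mean $\bar\theta$. Let $j^*$ be the first optimal arm and $w$ its law under $Q$. As in Russo and Van Roy (2016), we match the allocation to $w$. If $\bar b_p=\bar b_w$, then

$$\sum_ip_i\big[\lambda\mathbb E_Q\Delta_i-U_i(Q)\big]=\mathbb E_Q\Big[\lambda(b_{j^*}-\bar b_w)^\top(\theta-\bar\theta)-\tfrac12\|\theta-\bar\theta\|_{J(p)}^2\Big]\le\frac{\lambda^2}2\mathbb E_Q\|b_{j^*}-\bar b_w\|^2_{J(p)^{-1}}.$$

Consequently,

$$\min_i\big[\lambda\mathbb E_Q\Delta_i-U_i(Q)\big]\le\lambda^2\mathcal V/2.\tag{7}$$

*Upper bound.* Run RTL with $g=\lambda\Delta$, $\eta=\varepsilon/(3C_0)$, and $\pi$ uniform on the ball of radius $r+T^{-1/2}\le2$. For $\lambda\le1/C$ we have $g\le1$ on this ball. By (4) with $\psi=0$ and by (7), $F^*\le(1+\varepsilon)^2\lambda^2\mathcal V/2$.

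Fix $\|\theta\|\le r$ and an observation sequence. The ball $S$ of radius $T^{-1/2}$ around $\theta$ has $\pi(S)=(1+r\sqrt T)^{-n}$. The gaps are convex in the parameter, and the log-likelihood is quadratic with Hessian $-\sum_tJ_{I_t}$. So the average of $\log Z$ over $S$ is at least $\log Z_\theta-\frac12\max_i\|J_i\|$. By Jensen's inequality on $S$, Lemma 2 applies with

$$c=\frac n\eta\log\big(1+r\sqrt T\big)+\frac12\max_i\|J_i\|.$$

*Lower bound.* Fix $w$ and vectors $u=(u_0,u_1,\dots,u_K)$. Let $Q$ put mass $w_j$ on $\lambda(u_0+u_j)$. These points have norm at most $r$ once $r/\lambda$ is large. At the $j$th point, bound the best mean from below by the mean of arm $j$. Bound $U_i$ from above by taking $\nu_i$ to be the law with parameter $\lambda u_0$. For every $p$, this gives

$$\sum_ip_i\big[\lambda\mathbb E_Q\Delta_i-U_i(Q)\big]\ge\lambda^2\chi(p,u),\qquad \chi(p,u)=\sum_jw_j\Big[(b_j-\bar b_p)^\top(u_0+u_j)-\tfrac12\|u_j\|^2_{J(p)}\Big].\tag{8}$$

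The function $\chi$ is affine in $p$ and concave in $u$, and the simplex is compact. Sion's minimax theorem gives $\sup_u\min_p\chi=\min_p\sup_u\chi$.

The supremum over $u_0$ is infinite unless $\bar b_p=\bar b_w$. In that case, the supremum over $u_1,\dots,u_K$ is half the sum in (3). Hence $w$ and $u$ can be chosen, independently of $\lambda$ and $T$, so that $\min_p\chi$ is arbitrarily close to $\mathcal V/2$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** In each case the $b_i$ are linearly independent, so $p=w$ in (3). For positive $w$, the sum in (3) is $\mathrm{tr}\big(J(w)^{-1}\mathrm{Cov}_w(b)\big)$.

In (a), $J(w)=\mathrm{diag}(w_i/s_i^2)$, and the trace is $\sum_i(1-w_i)s_i^2$.

In (b), $J(w)^{-1}$ is block diagonal. Its $i$th block is the covariance of $(X,W)$ for arm $i$, divided by $w_i$. The trace is $\sum_i(1-w_i)\sigma_i^2$.

In (c), use the parameters $\mu_i-\beta_i^\top\omega$ and $\omega$. Arm $i$ observes these independently, through $X-\beta_i^\top W$ and $W$. Then $b_i=(e_i,\beta_i)$, where $e_i$ is the $i$th unit vector, and $J(w)$ has blocks $\mathrm{diag}(w_i/s_i^2)$ and $\Sigma^{-1}$. This gives the stated expression.

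If $w_i=0$, the variance term of arm $i$ is absent. Boundary points therefore do not increase the supremum. ∎

**Proof of Corollary 2.** *Upper bound.* Take $p=w$ in (3) and let $S=\sum_iw_ib_ib_i^\top$. The first coordinate of each $b_i$ is one, so $\bar b_w=Se_1$ and $\bar b_w^\top S^+\bar b_w=1$. The sum in (3) equals $s^2(\operatorname{rank}S-1)\le s^2d$. Apply Theorem 1 and Markov's inequality with $\lambda=\sqrt{2L/(s^2dT)}$.

*Lower bound.* Fix a policy and $\varepsilon\in(0,1/2)$. Partition the simplex into finitely many cells of $\ell_1$-diameter at most $\varepsilon^2$. Under $\theta=0$, the vector $\hat p$ of play frequencies falls in some cell with probability at least $c(\varepsilon)>0$. Call this event $\mathcal E$, and pick $p$ in the cell. Define

$$p_i'=(1-\varepsilon)p_i+\varepsilon/K,\qquad x_i=\varphi_i-\sum_kp_k\varphi_k,\qquad G=\sum_ip'_ix_ix_i^\top.$$

The least eigenvalue of $G$ is bounded below by a constant times $\varepsilon$. Since $\sum_ip'_i\|x_i\|^2_{G^{-1}}=d$, some $j$ has $\|x_j\|_{G^{-1}}\ge\sqrt d$, as in Kiefer and Wolfowitz (1960).

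Consider the means $\mu_i=\kappa\,x_j^\top G^{-1}x_i/\|x_j\|_{G^{-1}}$. They are affine in $\varphi_i$ and come from a parameter $\theta$ of norm $O_\varepsilon(\kappa)$. They satisfy

$$\mu_j\ge\kappa\sqrt d,\qquad\sum_ip_i\mu_i=0,\qquad\sum_ip_i'\mu_i^2=\kappa^2,\qquad\max_i\mu_i^2\le K\kappa^2/\varepsilon.$$

On $\mathcal E$, the regret under $\theta$ is therefore at least $T\kappa(\sqrt d-\sqrt K\varepsilon^{3/2})$. Also on $\mathcal E$,

$$V:=\frac T{s^2}\sum_i\hat p_i\mu_i^2\ \le\ z^2:=\frac{T\kappa^2}{s^2}\big(1+(K+2)\varepsilon\big).$$

Choose $\kappa$ so that $z^2=2L/(1+4\varepsilon)$. Then $\kappa=o(r)$, so $\|\theta\|\le r$ eventually.

The log-likelihood ratio of $\theta$ to $0$ is $M-V/2$, where $\mathbb E_0e^{-\varepsilon M-\varepsilon^2V/2}=1$. Our assumptions force $L\to\infty$, so

$$\mathbb P_0\{\mathcal E,\ M<-\varepsilon z^2\}\le e^{-\varepsilon^2z^2/2}\to0.$$

For large $T$, it follows that $\mathbb P_\theta(\mathcal E)\ge\frac12c(\varepsilon)e^{-(1+2\varepsilon)z^2/2}>\delta$. Letting $\varepsilon\to0$ gives the constant. ∎

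## C Proofs for Compact Classes

**Proof of Theorem 2.** Let $\ell=\limsup_T\Lambda_T(H)/T$, which is finite because $g$ is bounded. By Lemma 1, it suffices to show that $\Gamma^{\rm B}(H)\ge\ell$.

*Step 1: quantization.* Fix $k\ge1$. By Prokhorov's theorem, some compact subset of $\mathcal Y$ has mass at least $1-1/k$ under every law occurring in $H$. Choose a finite set $\mathcal Y_k\subset\mathcal Y$ and a measurable map $\tau:\mathcal Y\to\mathcal Y_k$ that moves each point of this compact set by at most $1/k$. Put

$$\tilde P_i=e^{-1/k}\,P_i\circ\tau^{-1}+(1-e^{-1/k})\,\mathrm{Unif}(\mathcal Y_k).$$

Then $P_i\circ\tau^{-1}\le e^{1/k}\tilde P_i$, and the Prokhorov distance from $\tilde P_i$ to $P_i$ is at most $2/k$.

The arrays $\big(g_i+\log\tilde P_i(y)\big)_{i,y}$ form a bounded subset of a finite-dimensional space. Choose a finite set $H_k$ of the targets $(\tilde P,g)$ that approximates all these arrays within $1/k$.

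*Step 2: running RTL.* Run RTL on $\tau(Y_t)$ with the uniform prior on $H_k$. Lemma 3(a) applies and $U_i$ is bounded. So we can fix $\eta>0$, depending on $k$, with $F^*\le\Gamma^{\rm B}(H_k)+1/k$.

Passing from $P_i\circ\tau^{-1}$ to $\tilde P_i$ costs at most $T/k$ in the logarithm of the moment. Lemma 2 therefore gives

$$\Lambda_T(H)\le T\big(\Gamma^{\rm B}(H_k)+3/k\big)+\eta^{-1}\log|H_k|.$$

Let $T\to\infty$. We obtain a prior $Q_k$ on $H_k$ and laws $\nu^k_i$ such that

$$\mathbb E_{Q_k}\big[g_i-\mathrm{KL}(\nu_i^k\|\tilde P_i)\big]\ge\ell-4/k\qquad\text{for every }i.\tag{9}$$

*Step 3: taking the limit in $k$.* Every point of $H_k$ is within $2/k$, in each coordinate, of a point of the compact set $H$. Along a subsequence, $Q_k$ therefore converges weakly to a prior $Q$ on $H$.

The mixtures $\bar P_i^k=\mathbb E_{Q_k}\tilde P_i$ then converge weakly, so they are tight. By convexity and (9), $\mathrm{KL}(\nu_i^k\|\bar P_i^k)\le C$ for some $C$ independent of $k$. Data processing gives

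$$\nu_i^k(S)\,\log\frac1{\bar P_i^k(S)}\le C+\log2$$

for every Borel set $S$. Hence the $\nu_i^k$ are tight, and they converge to laws $\nu_i$ along a further subsequence.

Now $\delta_{\nu^k}\otimes Q_k\to\delta_\nu\otimes Q$ weakly. KL is nonnegative and jointly lower semicontinuous, and $g$ is bounded. The portmanteau theorem and (9) give $\mathbb E_Q[g_i-\mathrm{KL}(\nu_i\|P_i)]\ge\ell$ for all $i$. Thus $\Gamma^{\rm B}(H)\ge\ell$.

The same argument applies when the infimum defining $\ell$ is restricted to the policies of Step 2, so those policies attain the limit. Finally, the claim about $a_T$ follows from (2) with $\varepsilon=1/T$, because $\mathfrak R_T/T$ is bounded. ∎

**Proof of Theorem 3.** Let $G$ be the largest gap in $\mathcal P$. For $\lambda\ge0$, define the continuous function

$$\psi(P,\lambda)=\max_{0\le x\le G}\big[\lambda x-E(P,x)\big].$$

For $x\in[0,G]$, let $\lambda_x\ge0$ be the right derivative of $E(P,\cdot)$ at $x$. Convexity gives

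$$E(P,x)=\lambda_xx-\psi(P,\lambda_x).\tag{10}$$

We first show that (i) is equivalent to

$$\limsup_{T\to\infty}\frac1T\log\mathbb E_Pe^{\lambda\mathfrak R_T}\le\psi(P,\lambda)\qquad\text{for all }P\text{ and }\lambda\ge0.\tag{11}$$

For any $\alpha>0$,

$$\mathbb E_Pe^{\lambda\mathfrak R_T}\le\sum_{0\le j\le G/\alpha}e^{\lambda(j+1)\alpha T}\,\mathbb P_P\{\mathfrak R_T\ge j\alpha T\}.$$

Letting $T\to\infty$ and then $\alpha\to0$ shows that (i) implies (11). The converse follows from Markov's inequality and (10). For $x>G$, the tail probability is zero.

*Necessity.* Fix $\nu$, and let $p$ be a limit point of the allocations in (5) as $T\to\infty$. Take $P$ with finite divergences and put $x=\sum_ip_i\Delta_i(P)$. By (5) and (11),

$$\lambda x-\sum_ip_i\mathrm{KL}(\nu_i\|P_i)\le\psi(P,\lambda)\qquad\text{for all }\lambda\ge0.$$

Taking $\lambda=\lambda_x$ and using (10) gives (ii). This argument allows the policy to depend on $T$.

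*Sufficiency.* Let $H^{(k)}$ consist of the targets with $P\in\mathcal P$ and $g_i=\lambda\Delta_i(P)-\psi(P,\lambda)$, for $\lambda\in[0,k]$. This set is compact, and (ii) gives $\Gamma(H^{(k)})\le0$. By Theorem 2, there are a length $n_k$ and a deterministic policy with

$$\log\mathbb E_Pe^{\lambda\mathfrak R_{n_k}}\le n_k\big(\psi(P,\lambda)+1/k\big)\qquad\text{for all }P\text{ and }\lambda\le k.$$

In stage $k$, run this policy in blocks of length $n_k$, restarting it for each block. Use at least one block, and continue until the total elapsed time exceeds $kn_{k+1}$.

The regrets of different blocks are independent, so the logarithms of their exponential moments add. An unfinished block in stage $k+1$ has length at most $T/k$. For fixed $\lambda$, the stages with $k<\lambda$ contribute a constant. Summing over blocks proves (11). ∎

## D Proofs of the Finite-Time Bounds

**Proof of Theorem 4.** The lower bound is Lemma 1. For the upper bound, run RTL with $g=\lambda\Delta$, the uniform prior on the approximating set, and $\eta=\varepsilon/(3C_0)$. Taking $\nu$ in the class shows that $\Gamma\ge0$. So (4) and Lemma 1 give $F^*\le\Gamma((1+\varepsilon)\lambda)$. Apply Lemma 2 with $\alpha=2/T$. ∎

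**Proof of Theorem 5(a).** Assume $\varepsilon\le1$. Constants below may depend on $K,q,\beta_{\max}$ and $\varepsilon$.

*Step 1: a finite alphabet.* Let $\gamma\le1/2$ be the reciprocal of an integer. Round each coordinate of the observation, randomly and without bias, to the grid of mesh $\gamma$ in $[0,1]$. With probability $\gamma$, replace the result by a uniform grid point. Then apply $z\mapsto(z-\gamma/2)/(1-\gamma)$ to each coordinate.

The new observation is conditionally unbiased for the old one, with mean squared error $O(\gamma)$ per coordinate. Mean rewards and CV means are unchanged. For small $\gamma$, each $s_i^2$ grows by at most $\varepsilon$. The new observation takes finitely many values, each with probability bounded below. We work with the transformed instances, to which Lemma 3(a) applies.

*Step 2: a local inequality.* There is $c>0$ with the following property. For any law $\nu_i$ on the alphabet, there are uniformly bounded numbers $m_i$ and $v_i>0$ such that, with $k_i=\mathrm{KL}(\nu_i\|P_i)$,

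$$k_i\le c\quad\Longrightarrow\quad(\mu_i-m_i)^2\le2v_ik_i\ \text{ and }\ v_i\le s_i^2(P)+\varepsilon.\tag{12}$$

To see this, let $\beta$ minimize $\mathrm{Var}_{\nu_i}(X-\beta^\top W)$ over $\|\beta\|_1\le\beta_{\max}$. Put

$$\bar X=X-\beta^\top(W-\omega_i),\qquad m_i=\mathbb E_{\nu_i}\bar X,\qquad v_i=\mathrm{Var}_{\nu_i}\bar X+\varepsilon/2.$$

Suppose $k_i\le c$. By Pinsker's inequality, the means and variances of the adjusted reward under $\nu_i$ and $P_i$ differ by $O(\sqrt c)$, uniformly in $\beta$. This gives the second claim for small $c$. It also shows that $u=(m_i-\mu_i)/v_i$ is $O(\sqrt c)$.

Since $\mathbb E_{P_i}[1+u(\bar X-\mu_i)]=1$, Donsker–Varadhan and a Taylor expansion give

$$k_i\ge\mathbb E_{\nu_i}\log\big(1+u(\bar X-\mu_i)\big)\ge u(m_i-\mu_i)-\frac{u^2}2\big(\mathrm{Var}_{\nu_i}\bar X+O(\sqrt c)\big)\ge\frac{(m_i-\mu_i)^2}{2v_i}$$

for small $c$. This proves (12).

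*Step 3: bounding the score.* Let $Q$ be a finitely supported prior, and let $\nu_i$ attain $U_i=U_i(Q)$. Let $w$ be the law of the first optimal arm $j^*$. Put $D_i=\mathbf 1\{j^*=i\}-w_i$ and $\lambda'=(1+\varepsilon)\lambda$. Since $\mathbb E_QD_i=0$,

$$\sum_iw_i\mathbb E_Q\Delta_i=\sum_i\mathbb E_Q\big[D_i(\mu_i-m_i)\big].$$

Terms with $w_i=0$ vanish. For the others, use (12) and the AM–GM inequality when $k_i\le c$, and use boundedness when $k_i>c$. This gives

$$\lambda'D_i(\mu_i-m_i)\le w_ik_i+\frac{\lambda'^2v_iD_i^2}{2w_i}+C\lambda k_i.$$

In the same way, $v_i\le s_i^2(P)+\varepsilon+Ck_i$ for every $P$. Now take expectations, using

$$\mathbb E_QD_i^2=w_i(1-w_i),\qquad \mathbb E_Qk_i=U_i,\qquad \sum_i(1-w_i)s_i^2(P)\le\mathcal V(P).$$

For $\lambda\le1$ and a constant $C_1$, we obtain

$$\lambda'\sum_iw_i\mathbb E_Q\Delta_i\le\sum_i(w_i+C_1\lambda)U_i+\frac{\lambda'^2}2\big(\mathbb E_Q\mathcal V(P)+K\varepsilon\big).$$

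Define

$$\psi(P)=\frac{\lambda'^2}2\big(\mathcal V(P)+K\varepsilon\big)+C_1\lambda\lambda'\sum_i\Delta_i.$$

The previous inequality becomes

$$\sum_i(w_i+C_1\lambda)\big[\lambda'\mathbb E_Q\Delta_i-U_i\big]\le\mathbb E_Q\psi.$$

The weights sum to at least one and $\psi\ge0$. Hence some arm has $\lambda'\mathbb E_Q\Delta_i-U_i\le\mathbb E_Q\psi$.

*Step 4: running RTL.* For $\lambda\le1/C$ we have $\psi\le1$. Run RTL with $g_i=\lambda\Delta_i-\psi(P)$, $\eta=\varepsilon/(3C_0)$, and the uniform prior on a $1/T$-net of these targets. The alphabet is finite, so the net has size $T^{O(1)}$.

By (4) and Step 3, $F^*\le0$. Lemma 2 gives

$$\log\mathbb E_Pe^{\lambda\mathfrak R_T}\le T\psi(P)+C\log T.$$

Since $\mathcal V(P)\le2K$, rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 5(b).** Let $\xi_i$ be the optimally adjusted reward of arm $i$, centred under $P_i^\circ$. It is bounded and uncorrelated with $W$, and $\mathrm{Cov}(\xi_i,X)=\mathrm{Var}(\xi_i)=s_i^2$.

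For small $|u|$, define $dP_i^u=(1+u\xi_i/s_i^2)\,dP_i^\circ$. This law has CV mean $\omega_i$, and its mean reward is shifted by exactly $u$. A Taylor expansion gives

$$\mathrm{KL}(P_i^u\|P_i^{u'})=\frac{(u-u')^2}{2s_i^2}+O\big(|u|^3+|u'|^3\big).$$

Take the finitely supported priors and reference laws used in (8) for the model of Corollary 1(a). Replace each $\mathcal N(u,s_i^2)$ by $P_i^u$. All shifts are $O(\lambda)$, so these instances lie in $\mathcal P_0$ for small $\lambda$. The gaps are unchanged, and (8) holds with an error of $O(\lambda^3)$.

Thus, on $\mathcal P_0$, $\liminf_{\lambda\to0}\Gamma^{\rm B}(\lambda)/\lambda^2\ge\mathcal V(P^\circ)/2$. Lemma 1 gives the claim for every $T$. ∎
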